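# Regularization by denoising with optimal bias-free denoisers: exact Bayesian model and Langevin sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian regularization by denoising (RED) uses the potential $g_{\rm red}(x)=\frac12x^\top(x-\mathsf D(x))$ as an energy, which matches the RED algorithms only if the denoiser has a symmetric Jacobian. This paper shows that, for the least-squares optimal bias-free denoiser, the potential acts as a temperature. The residual divided by $2g_{\rm red}/n$ is exactly the negative score of a scale-invariant prior. The image distribution is arbitrary, apart from a bound on the signal-to-noise ratio (SNR).

Suppose that the measurement operator has orthonormal rows, and that images and Gaussian noise are distributed as in training. Then a parameter-free RED diffusion is reversible, and its denoised time average equals the best bias-free reconstruction that end-to-end training could produce. A reweighting of its invariant law gives credible sets with exact coverage for the noisy image. One denoiser trained on zero-padded images extends these results to all operators of norm at most one with no more rows than columns.

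The diffusion always has a spectral gap, which is dimension-free for strongly log-concave priors at fixed curvature, SNR and sampling ratio. Discretization and training errors are bounded from a warm start.

## I. Introduction

The problem considered here is inference about an image $X\in\mathbb R^n$ from measurements
$$Y=AX+\sigma\xi\in\mathbb R^m, \tag{1}$$
where $\xi$ is standard Gaussian noise. Plug-and-play (PnP) methods describe the prior through a denoiser $\mathsf D$, for optimization [1] or for sampling [2]. Regularization by denoising [3] builds from the residual $R(x)=x-\mathsf D(x)$ the explicit potential
$$g_{\rm red}(x)=\tfrac12x^\top R(x).$$
Faye, Fall and Dobigeon [4] adopt the prior $p_{\rm red}\propto\exp(-\beta g_{\rm red})$, also examined in [5], and sample its posterior with Langevin steps driven by $R$. Their analysis, like its kinetic extension [6], assumes the RED conditions: the denoiser is homogeneous and differentiable, and its Jacobian is symmetric with spectral radius at most one. The convergence proof of [4] also uses strong convexity.

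Homogeneity is easy to enforce, since ReLU networks without additive biases have it by construction [7]. Symmetry is the obstacle. Common denoisers lack it, and without it $R$ is not the gradient of any regularizer [8]. Tweedie's formula [9] gives symmetry for the unconstrained minimum mean square error (MMSE) denoiser, but that denoiser is homogeneous only for centered Gaussian priors [10]. Recent work therefore treats the residual of a bias-free network as a local score estimate rather than a calibrated prior [11]. For denoisers that are not told the noise level, the sampling theory of [13] needs low intrinsic dimension, and the gradient interpretation of [14] has a correction term.

This paper identifies an exact Bayesian model for the optimal bias-free denoiser, without symmetry, passivity, convexity or low dimension. Section II proves a Tweedie formula in which $1/g_{\rm red}$ is an integrating factor for the residual (Theorem 1). It then shows that the resulting posteriors give optimal bias-free reconstruction and exact calibration (Theorem 2). This holds at bounded SNR, under the training distribution, for operators with orthonormal rows, and it extends to other operators by padding.

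Section III shows that RED Langevin dynamics computes these posteriors when its temperature is set to $2g_{\rm red}/n$ (Theorem 3), and analyzes convergence. It also shows that the posterior built from $p_{\rm red}$ can fail to concentrate, for every $\beta$, even when the prior contains a single image. The work is theoretical and reports no experiments.

**Notations and conventions.** The Euclidean or operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The unit sphere $\mathbb S^{n-1}$ carries its surface measure. A measurable map $F$ is *bias-free* if $F(tx)=tF(x)$ for all $t>0$. Total variation and Kullback–Leibler divergence are TV and KL. The letter $C$ denotes universal constants.

## II. Bayesian formulation of bias-free RED

### A. Optimal bias-free denoisers

A training input is $U=X+\sigma Z$, where $Z\sim\mathcal N(0,I_n)$ is independent of $(X,\sigma)$ and $n\ge2$. The level $\sigma>0$ may be constant or random, and it may depend on $X$. The denoiser does not see it. The risk is
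$$\mathcal L(\mathsf D)=\mathbb E\big[\sigma^{-2}\|\mathsf D(U)-X\|^2\big],$$
which is proportional to the mean square error when $\sigma$ is constant.

**Assumption 1 (Bounded SNR).** The vector $b=X/\sigma$ satisfies $\|b\|\le B$ almost surely.

This holds whenever pixels are bounded and the noise level is bounded below. Throughout, $\Lambda=2n+B^2$.

Let $p$ be the density of $V=U/\sigma=b+Z$. For $x\ne0$, define the radial moments
$$q(x)=\int_0^\infty r^{n-1}p(rx)\,dr,\qquad q_2(x)=\int_0^\infty r^{n+1}p(rx)\,dr,$$
which are familiar from convex geometry [15]. They are positive, smooth, and homogeneous of degrees $-n$ and $-n-2$. On the sphere, $q$ is the density of $U/\|U\|$. Thus $q$ is the improper prior that combines the true law of the direction with a log-uniform amplitude.

### B. A Tweedie formula

**Theorem 1.** *Under Assumption 1, $\mathcal L$ has a minimizer $\mathsf D_\star$ among bias-free maps, unique up to null sets. Let $R_\star$ and $g_{\rm red}$ be its residual and RED potential, and set $\tau=2g_{\rm red}/n$. Then, on $\mathbb R^n\setminus\{0\}$,*
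$$\nabla\log q(x)=-\frac{R_\star(x)}{\tau(x)}=-n\,\frac{x-\mathsf D_\star(x)}{x^\top(x-\mathsf D_\star(x))},\qquad q_2=\frac q\tau,\qquad \tau(x)\ge\frac{\|x\|^2}{\Lambda}. \tag{2}$$

*Proof.* See Appendix A.

One denoiser call therefore gives the exact score $s=\nabla\log q$, with no knowledge of the noise level.

Formula (2) also locates the failure of symmetry. Since $R_\star=-\tau s$,
$$\nabla R_\star-\nabla R_\star^\top=\nabla\tau\,s^\top-s\,\nabla\tau^\top,$$
which has rank at most two. By Euler's identity, this matrix vanishes everywhere if and only if $R_\star=\nabla g_{\rm red}$. By (2), this is equivalent to $q\propto g_{\rm red}^{-n/2}$. The latter function is proportional to the density of the direction under $p_{\rm red}$. So $p_{\rm red}$ has the correct directional law exactly when the Jacobian is symmetric, whereas (2) always holds.

The theorem can also be used without postulating a prior. Write $\mathcal L_b(\mathsf D)=\mathbb E\|\mathsf D(b+Z)-b\|^2$ for the risk at a fixed image. The following is a complete class statement in the sense of Wald [16].

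**Proposition 1.** *Let $\mathsf D$ be bias-free and square integrable on the sphere, and let $\mathcal E\ge0$. Suppose that no bias-free $\mathsf D'$ satisfies $\mathcal L_b(\mathsf D')<\mathcal L_b(\mathsf D)-\mathcal E$ for all $\|b\|\le B$. Then $\mathcal L(\mathsf D)-\mathcal L(\mathsf D_\star)\le\mathcal E$ for some prior satisfying Assumption 1.*

*Proof.* See Appendix A.

Taking $\mathcal E=0$, every bias-free denoiser that is admissible within its class on the ball satisfies (2) almost everywhere, for some prior.

### C. Posterior distributions

**Assumption 2 (Measurements).** In (1), $1\le m<n$, $AA^\top=I_m$, and $(X,\sigma)$ has the same law as in training.

This covers inpainting, subsampled Fourier measurements and ideal low-pass super-resolution. One may take $\xi=AZ$, so that $Y=AU$.

For $y\neq0$, let $H_y=\{x:Ax=y\}$ and $P=I_n-A^\top A$. Define two probability measures on $H_y$:
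$$\pi_y(dx)\propto q(x)\,dx,\qquad \mu_y(dx)\propto\frac{q(x)}{\tau(x)}\,dx.$$
Both are proper and $\mu_y$ has a second moment, because $H_y$ avoids the origin and has dimension less than $n$. By Theorem 1, the denoiser determines both. Set
$$F_\star(y)=\int\mathsf D_\star\,d\mu_y,\qquad \mathcal L^A(F)=\mathbb E\big[\sigma^{-2}\|F(Y)-X\|^2\big],\qquad \Omega=\frac{Y}{\|Y\|}.$$

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

1. *(End-to-end optimality.) $F_\star$ is the unique minimizer of $\mathcal L^A$, up to null sets, among bias-free maps $\mathbb R^m\to\mathbb R^n$.*
2. *(Minimaxity under unknown gain.) Every measurable $F$, bias-free or not, satisfies*
$$\sup_{a>0}\ \mathbb E\big[(a\sigma)^{-2}\|F(aY)-aX\|^2\big]\ \ge\ \mathcal L^A(F_\star).$$
3. *(Exact coverage.) For every measurable family of sets with $\mathcal C(ty)=t\,\mathcal C(y)$ for $t>0$,*
$$\mathbb P\big(U\in\mathcal C(Y)\mid\Omega\big)=\pi_Y\big(\mathcal C(Y)\big).$$
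4. *(Exact error bars.) For every unit vector $v\in\ker A$,*
$$\mathbb E\big[\sigma^{-2}\operatorname{Var}_{\mu_Y}(v^\top x)\mid\Omega\big]=1+\mathbb E\big[\sigma^{-2}\big(v^\top(X-F_\star(Y))\big)^2\mid\Omega\big].$$

*Proof.* See Appendix B.

For inpainting at a fixed noise level, item 3 says that the equal-tailed 95% interval of a missing pixel contains its noisy value with probability exactly 0.95. Item 4 says that the posterior variance of that pixel, minus $\sigma^2$, is an unbiased estimate of the squared error on the clean pixel.

Optimality and exact coverage under invariant priors are classical themes [17], [18], and item 2 is a Hunt–Stein argument [19]. The new point is that a single bias-free denoiser supplies these posteriors, through (2), for every prior and every such operator.

Other operators, such as blurs, are reached by an exact data augmentation in the spirit of [20].

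**Corollary 1.** *Under Assumption 1, let $\mathsf D_\star$ be the optimal bias-free denoiser for the padded images $(X,0)\in\mathbb R^{2n}$. Let $(X,\sigma)$ in (1) be distributed as in training. For every $A$ with $1\le m\le n$ and $\|A\|\le1$, Theorem 2 applies to the padded images and the operator*
$$\tilde A=\big[\,A\quad (I_m-AA^\top)^{1/2}\quad 0\,\big].$$
*The first $n$ coordinates of $F_\star$ form the optimal bias-free reconstruction for* (1).

*Proof.* One has $\tilde A\tilde A^\top=I_m$ and $\tilde A(X,0)=AX$, and the risk is a sum over coordinates. ∎

The padded denoiser does not depend on $A$. Padding cannot simply be dropped: Appendix B gives priors with the same unpadded denoiser and different optimal reconstructions.

## III. Proposed algorithm

### A. Langevin dynamics at the RED temperature

Consider the Itô diffusion on $H_y$
$$dx_t=-P\big(x_t-\mathsf D_\star(x_t)\big)\,dt+\sqrt{\tfrac4n\,g_{\rm red}(x_t)}\;P\,dW_t. \tag{3}$$
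Its drift is the usual RED drift and its temperature is $\tau=2g_{\rm red}/n$. It has no regularization parameter and does not use $\sigma$.

**Theorem 3.** *Under Assumptions 1 and 2, for every $y\ne0$, the diffusion (3) is well posed and reversible with respect to $\mu_y$. From every starting point in $H_y$, almost surely,*
$$\frac1t\int_0^t\mathsf D_\star(x_u)\,du\longrightarrow F_\star(y).$$
*Among positive, locally Lipschitz temperatures of at most quadratic growth on $H_y$, only $\tau$ leaves $\mu_y$ invariant for this drift.*

*Proof.* See Appendix C.

For discretization it is convenient to change time so that the noise is constant:
$$dx_t=P\,s(x_t)\,dt+\sqrt2\,P\,dW_t. \tag{4}$$
This diffusion is reversible with respect to $\pi_y$, and weighting by $1/\tau$ recovers $\mu_y$. Algorithm 1 is its Euler scheme with a trained denoiser. The second term in step 2 is a safeguard, which is inactive for $\mathsf D=\mathsf D_\star$ by Lemma 1 below.

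> **Algorithm 1: self-regularized RED Langevin sampler**
>
> **Input:** bias-free denoiser $\mathsf D$, data $y$, step size $\gamma$, number of iterations $N$.
>
> **Initialization:** $x^{(0)}\in H_y$ and $h=\gamma\|y\|^2/\Lambda$.
>
> For $k=0,\dots,N-1$:
> 1. Compute $R^{(k)}=x^{(k)}-\mathsf D(x^{(k)})$.
> 2. Set $\beta^{(k)}=1/\max\{x^{(k)\top}R^{(k)}/n,\ \|x^{(k)}\|\|R^{(k)}\|/\Lambda\}$, or $\beta^{(k)}=0$ if $R^{(k)}=0$.
> 3. Draw $\varepsilon^{(k)}\sim\mathcal N(0,I_n)$ and set $x^{(k+1)}=x^{(k)}-h\beta^{(k)}PR^{(k)}+\sqrt{2h}\,P\varepsilon^{(k)}$.
>
> **Output:** the samples $x^{(k)}$ and the reconstruction $\sum_k\beta^{(k)}\mathsf D(x^{(k)})/\sum_k\beta^{(k)}$.

### B. Related Monte Carlo algorithms

The closest algorithm is that of Kadkhodaie and Simoncelli [12]. It uses a blind bias-free denoiser and linear constraints, and it injects noise with variance proportional to $\|R\|^2/n$. Its generative version is justified in [13] for the unconstrained optimal blind denoiser, up to errors that are small when the intrinsic dimension is far below $n$. The diffusion (3) uses $x^\top R/n$ instead, runs at equilibrium, and is exact in every dimension.

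Sahraee-Ardakan, Delbracio and Milanfar [14] decompose the field of an unconstrained blind denoiser into a rescaled gradient and a correction that vanishes in limiting regimes. In (2) there is no correction, and the scale factor is read from the denoiser's output. Milanfar and Delbracio [10] observe that radially extending a denoiser adds an asymmetric rank-one term to its Jacobian.

The value $\beta=n/(2g)$ also arises in hierarchical Bayesian treatments of a homogeneous regularizer $g$ [21], where it multiplies $\nabla g$. In Algorithm 1 it multiplies $R$, which generally differs from $\nabla g_{\rm red}$. For the unconstrained MMSE denoiser at a known noise level, the analogues of Theorems 2 and 3 follow from Tweedie's formula and conditioning; see [22] for related constructions.

### C. Theoretical analysis

The next assumption is used only to obtain an explicit rate.

**Assumption 3 (Strong log-concavity).** $-\nabla^2\log p\succeq\kappa^{-1}I_n$.

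It says that the unconstrained MMSE denoiser of $b$ from $V$ is a contraction with constant $1-1/\kappa$. It is the counterpart of the contraction hypothesis in [4].

**Proposition 2.** *Under Assumptions 1 and 2, there is a finite $K$, independent of $A$ and $y$, such that*
$$\operatorname{Var}_{\mu_y}(f)\le K\int\tau\,\|\nabla f\|^2\,d\mu_y \tag{5}$$
*for all bounded smooth $f$ on $H_y$. Hence (3) contracts the $\chi^2$ divergence to $\mu_y$ by the factor $e^{-2t/K}$. If Assumption 3 also holds, then (5) holds with*
$$K=\kappa+\frac{2n+B^2}{m+1}.$$

*Proof.* See Appendix C.

The explicit constant is bounded in terms of $\kappa$, the per-pixel SNR $B^2/n$ and the sampling ratio $m/n$ alone. For general priors no polynomial bound on $K$ is claimed. Posterior sampling with denoising oracles is computationally hard in general [22].

The next result accounts for discretization and for imperfect training.

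**Proposition 3.** *Let Assumptions 1 and 2 hold with $m\ge3$, and let $K$ satisfy (5). Run Algorithm 1 with a bias-free denoiser of excess risk $\mathcal E=\mathcal L(\mathsf D)-\mathcal L(\mathsf D_\star)$. Suppose that, for each $y$, the initial law is at most $M\pi_y$. Then, with $T=N\gamma$,*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(x^{(N)}\mid Y),\pi_Y\big)\le M\sqrt{\frac{K\Lambda}{8(m-2)T}}+C\sqrt{MT\Big(\gamma n^2+\frac{\Lambda^2}{n^2}\,\mathcal E\Big)}.$$

*Proof.* See Appendix D.

The trained denoiser need not be differentiable, symmetric or passive. Under Assumption 3, fix $\kappa$, $B^2/n$, $m/n$, $M$ and the target accuracy. Then $O(n^2)$ denoiser calls suffice, provided the total excess risk $\mathcal E$ is below a constant.

### D. Revisiting the RED posterior and AXDA

By (2), $g_{\rm red}(x)\ge n\|x\|^2/(2\Lambda)$, so $p_{\rm red}$ is proper for every optimal bias-free denoiser. It can nevertheless be the wrong prior.

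**Proposition 4.** *Let $X=x_0$ be deterministic, let $\sigma$ be constant, and let $A$ satisfy Assumption 2 with $Ax_0\ne0$ and $Px_0\ne0$. There are $\epsilon_0,\sigma_0>0$ with the following property. For all $\sigma\le\sigma_0$, $\epsilon\le\epsilon_0$, $\beta>0$ and $y$, the RED posterior built from $\mathsf D_\star$, with density proportional to*
$$\exp\big[-\|Ax-y\|^2/(2\sigma^2)-\beta g_{\rm red}(x)\big],$$
*gives mass at most $(\epsilon/\epsilon_0)^{n-m}$ to $\{\|x-x_0\|\le\epsilon\}$. In contrast,*
$$\mathbb E\int\|x-x_0\|^2\,\mu_Y(dx)\le\sigma^2\big(n+2\|x_0\|^2/\|Ax_0\|^2\big).$$

*Proof.* See Appendix E.

This statement concerns the explicit posterior density. When the Jacobian is not symmetric, a sampler driven by the residual need not target that density.

Asymptotically exact data augmentation (AXDA) [23] replaces the prior by its Gaussian smoothing, which is $p$ in units where $\sigma=1$. In [4, Sec. III-D] this smoothed prior is identified with the RED prior of the MMSE denoiser. By Tweedie's formula and Euler's identity, such an identification makes $-\log p$ homogeneous of degree two up to a constant. Being smooth at the origin, it must then be quadratic.

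For images of fixed norm, however, the bias-free denoiser does recover the AXDA prior, with a dimension-free error. Let $\varphi$ be the density of $B\Theta_0+Z$, where $\Theta_0$ is uniform on the sphere, and define
$$\tilde p(x)=|\mathbb S^{n-1}|\;q(x/\|x\|)\,\varphi(x).$$
Its score is $s(x)+nx/\|x\|^2+\nabla\log\varphi(x)$. The last two terms do not depend on the prior, so this score costs one denoiser call.

**Proposition 5.** *If $n\ge8$ and $\|b\|=B$ almost surely, then $\mathrm{TV}(p,\tilde p)\le(1+B^2/n)^{-1/2}$.*

*Proof.* See Appendix E.

At an SNR of 30 dB the bound is below $0.032$, whatever the dimension and the prior. For any likelihood, linear or not, the two posteriors differ on average by at most twice this bound in total variation.

## IV. Conclusion

For the optimal bias-free denoiser of any prior with bounded SNR, dividing the residual by the RED potential produces an exact score. Under the training distribution, this yields optimal bias-free reconstruction and exactly calibrated uncertainty for operators with orthonormal rows, and for other contractions after padding. Homogeneity and least-squares optimality replace the other RED conditions. The exact statements concern the population optimum in continuous time. The guarantee for trained denoisers and finite steps assumes a warm start, and the explicit rate assumes strong log-concavity.

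## Appendix A. Proofs of Theorem 1 and Proposition 1

Write $\rho=\|V\|$ and $\Theta=V/\rho$. Since $b$ is bounded, $p$ and its derivatives have Gaussian decay, so $q$ and $q_2$ can be differentiated under the integral. Differentiating the Gaussian kernel gives
$$\nabla p(v)=-p(v)\,\mathbb E[Z\mid V=v],\qquad\nabla^2p(v)=p(v)\,\mathbb E[ZZ^\top-I_n\mid V=v]. \tag{6}$$

*Proof of Theorem 1.* For a bias-free denoiser, $\sigma^{-1}(\mathsf D(U)-X)=Z-R(V)$. The risk is finite exactly when $R$ is square integrable on the sphere. In that case, (6) and polar coordinates give
$$\mathcal L(\mathsf D)=n+\int_{\mathbb R^n}\big(\|R\|^2p+2R^\top\nabla p\big)=n+\int_{\mathbb S^{n-1}}\big(\|R\|^2q_2+2R^\top\nabla q\big), \tag{7}$$
because $\nabla q(\theta)=\int_0^\infty r^n\nabla p(r\theta)\,dr$. Completing the square yields
$$R_\star=-\frac{\nabla q}{q_2},\qquad\mathcal L(\mathsf D)-\mathcal L(\mathsf D_\star)=\int_{\mathbb S^{n-1}}\|R-R_\star\|^2q_2=\mathbb E\|\mathsf D(V)-\mathsf D_\star(V)\|^2. \tag{8}$$
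The first identity extends off the sphere, since both sides are homogeneous of degree one.

Euler's identity $x^\top\nabla q=-nq$ now gives $x^\top R_\star=nq/q_2$. Thus $\tau=q/q_2$ and $R_\star=-\tau\nabla\log q$. The lower bound on $\tau$ follows from the next lemma and homogeneity. ∎

**Lemma 1.** *For unit vectors $\theta$, one has $1/\tau(\theta)=\mathbb E[\rho^2\mid\Theta=\theta]\le\Lambda$ and $\|s(\theta)\|\le\Lambda$. Moreover, $\mathbb E\|\nabla s(\Theta)\|_F^2\le Cn^2\Lambda^2$. If $b$ is deterministic and $c=b^\top\theta>0$, then $c^2\le1/\tau(\theta)\le c^2+2n$.*

*Proof.* The first identity is the definition of $q_2/q$. Given $b$ and $\Theta=\theta$, the radius has law
$$\nu_c(dr)\propto r^{n-1}e^{-r^2/2+cr}\,dr,\qquad c=b^\top\theta. \tag{9}$$
Integration by parts under $\nu_c$ gives
$$\mathbb E r^2=n+c\,\mathbb Er,\qquad \mathbb Er=c+(n-1)\,\mathbb Er^{-1}.$$
Since $c\,\mathbb Er\le(c^2+\mathbb Er^2)/2$, the first relation implies $\mathbb Er^2\le c^2+2n\le\Lambda$. The second implies $\mathbb Er\ge c$. This proves the bounds on $\tau$.

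By (6), $s(\theta)=-\mathbb E[\rho Z\mid\Theta=\theta]$. Its radial component is $-n$. Since $Z=\rho\Theta-b$, its tangential component has norm at most $B\sqrt\Lambda$. Hence $\|s\|^2\le n^2+B^2\Lambda\le\Lambda^2$.

Again by (6),
$$\nabla s(\Theta)=-\mathbb E[\rho^2\mid\Theta]\,I_n+\operatorname{Cov}(\rho Z\mid\Theta).$$
The cross term in the squared Frobenius norm is nonpositive, and the Frobenius norm of a covariance is at most its trace. Therefore
$$\mathbb E\|\nabla s(\Theta)\|_F^2\le n\Lambda^2+\mathbb E[\rho^4\|Z\|^4]\le Cn^2\Lambda^2.\qquad∎$$

*Proof of Proposition 1.* For a law $\eta$ on the ball $\{\|b\|\le B\}$ and $\mathsf D'\in L^2(\mathbb S^{n-1};\mathbb R^n)$, set
$$J(\eta,\mathsf D')=\int\big[\mathcal L_b(\mathsf D)-\mathcal L_b(\mathsf D')\big]\,\eta(db).$$
By (7), $J$ is concave and continuous in $\mathsf D'$. It is affine and weakly continuous in $\eta$, which ranges over a compact convex set. Sion's minimax theorem [24] gives
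$$\min_\eta\sup_{\mathsf D'}J=\sup_{\mathsf D'}\min_\eta J.$$
The right side is at most $\mathcal E$ by hypothesis. A minimizing $\eta$ is the required prior. ∎

## Appendix B. Proof of Theorem 2

**Lemma 2.** *Put $q_0=q$. For $j\in\{0,2\}$ and measurable $f\ge0$,*
$$\mathbb E\Big[\|AV\|^j f\Big(\frac V{\|AV\|}\Big)\Big]=\int_{\mathbb S^{m-1}}\int_{H_\omega}f(x)\,q_j(x)\,dx\,d\omega.$$

*Proof.* Write a point of $\mathbb R^n\setminus\ker A$ as $rA^\top\omega+w$, with $r>0$, $\omega\in\mathbb S^{m-1}$ and $w\in\ker A$. The volume element is $r^{m-1}dr\,d\omega\,dw$. After the substitution $x=A^\top\omega+w/r\in H_\omega$, the point is $rx$ and the volume element is $r^{n-1}dr\,d\omega\,dx$. Integrating $r^jp(rx)$ in $r$ gives the claim. ∎

By homogeneity, $\pi_{ty}$ and $\mu_{ty}$ are the dilations of $\pi_y$ and $\mu_y$ by $t$. In particular, $F_\star$ is bias-free.

*Item 1.* If $F$ is bias-free, then $F\circ A$ is a bias-free denoiser with risk $\mathcal L^A(F)$. By (8) and Lemma 2 with $j=2$,
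$$\mathcal L^A(F)=\mathcal L(\mathsf D_\star)+\int_{\mathbb S^{m-1}}\int_{H_\omega}\|F(\omega)-\mathsf D_\star(x)\|^2q_2(x)\,dx\,d\omega.$$
For each $\omega$, the inner integral is uniquely minimized by $F(\omega)=\int\mathsf D_\star\,d\mu_\omega$.

*Item 2.* Suppose that the supremum equals $\ell<\infty$, and write $F_a(y)=F(ay)/a$. Each $F_a$ has risk at most $\ell$. By convexity, so does
$$G_k=\frac1k\int_0^kF_{e^t}\,dt.$$
All these maps lie in a bounded subset of $L^2(\lambda)$, where $\lambda(dy)=\mathbb E[\sigma^{-2};Y\in dy]$. Consequently $(G_k)_a-G_k\to0$ in $L^2(\lambda)$ for each $a$.

Let $G$ be a weak limit point of $(G_k)$. Its risk is at most $\ell$ by weak lower semicontinuity. The density of $\lambda$ is locally bounded below, so the convergences also hold in the sense of distributions, where dilation is continuous. Thus $G_a=G$ almost everywhere for each $a$. By Fubini's theorem, $G$ agrees almost everywhere with a bias-free map. Item 1 gives $\ell\ge\mathcal L^A(F_\star)$.

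*Item 3.* Lemma 2 with $j=0$ says that the conditional law of $U/\|Y\|=V/\|AV\|$ given $\Omega$ is $\pi_\Omega$. The event $U\in\mathcal C(Y)$ is the event $U/\|Y\|\in\mathcal C(\Omega)$. Finally, $\pi_\Omega(\mathcal C(\Omega))=\pi_Y(\mathcal C(Y))$.

*Item 4.* Both $q$ and $\nabla q$ are integrable on $H_y$, so $\int_{H_y}v^\top\nabla q=0$. By (8), $\int v^\top R_\star\,d\mu_y=0$, and hence $v^\top F_\star(y)=\int v^\top x\,d\mu_y$.

For bounded $\psi\ge0$, two applications of Lemma 2 with $j=2$ give
$$\mathbb E\big[\psi(\Omega)\big(v^\top(V-F_\star(AV))\big)^2\big]=\mathbb E\big[\psi(\Omega)\,\|AV\|^2\operatorname{Var}_{\mu_\Omega}(v^\top x)\big].$$
On the right, $\|AV\|^2\operatorname{Var}_{\mu_\Omega}=\sigma^{-2}\operatorname{Var}_{\mu_Y}$. On the left, $v^\top V=v^\top b+v^\top Z$, where $v^\top Z$ is standard Gaussian and independent of $(b,AV)$. Expanding the square proves the claim. ∎

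*Padding cannot be dropped.* Take $n=m=2$, $\sigma=1$ and $A=\operatorname{diag}(1,0)$. With probability $\epsilon$, let $b$ be uniform on the circle of radius $\epsilon^{-1/2}$, and otherwise let $b=0$. Then $\mathbb E\rho^2=3$, and rotation invariance gives $\mathsf D_\star(x)=x/3$ for every $\epsilon$.

The observation is a noisy version of $(b_1,0)$. By Theorem 1 applied to that image, the optimal bias-free estimate of $b_1$ at $y=(1,0)$ equals
$$1-2\,\mathbb E|V_1|\,/\,\mathbb E|V_1|^3.$$
This is less than one and tends to one as $\epsilon\to0$. The estimator is continuous off the origin, so it depends on $\epsilon$ on a set of positive measure.

## Appendix C. Proofs of Theorem 3 and Proposition 2

Derivatives of functions on $H_y$ are taken within $H_y$.

*Proof of Theorem 3.* The maps $R_\star$ and $\sqrt\tau$ are smooth off the origin and homogeneous of degree one. They are therefore globally Lipschitz on $H_y$, and (3) has a unique nonexplosive solution. It is elliptic because $\tau\ge\|y\|^2/\Lambda$. By (8), its generator is
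$$\tau\Delta f-R_\star^\top\nabla f=q_2^{-1}\operatorname{div}(q\nabla f).$$
This operator is symmetric in $L^2(\mu_y)$, with Dirichlet form $\int\tau\|\nabla f\|^2d\mu_y$.

A nonexplosive elliptic diffusion with smooth coefficients, whose generator is symmetric for a probability measure, is reversible for that measure. It also satisfies the ergodic theorem for integrable functions from every starting point [25], [26]. Since $\mathsf D_\star$ grows linearly, it is integrable, and the limit follows.

Suppose that another temperature $\tilde\tau$ leaves $\mu_y$ invariant. Subtracting the two stationarity equations gives
$$\int_{H_y}(\tilde\tau-\tau)\,q_2\,\Delta f=0$$
for all compactly supported smooth $f$. By Weyl's lemma, $(\tilde\tau-\tau)q_2$ is harmonic. It is $O(\|x\|^{-n})$ at infinity, so it vanishes. ∎

*Proof of Proposition 2.* The proof lifts $\mu_y$ to a log-concave measure with one more variable; compare the weighted inequalities for heavy-tailed measures in [27]. It uses the Brascamp–Lieb inequality [28]: for a density proportional to $e^{-\Phi}$ on a convex set, with $\nabla^2\Phi\succ0$,
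$$\operatorname{Var}f\le\mathbb E\big[\nabla f^\top(\nabla^2\Phi)^{-1}\nabla f\big].$$

Inequality (5) is invariant under dilation, so take $\|y\|=1$. First suppose that Assumption 3 holds. Let $(r,w)\in(0,\infty)\times\ker A$ have density proportional to $r^{m+1}p(rA^\top y+w)$, and put $x=A^\top y+w/r$. Then $(r,x)$ has density proportional to $r^{n+1}p(rx)$. Hence
$$x\sim\mu_y,\qquad\mathbb E[r^{-2}\mid x]=q(x)/q_2(x)=\tau(x).$$
The map $(r,w)\mapsto rA^\top y+w$ is an isometry. The Hessian of the negative log-density of $(r,w)$ thus dominates $\operatorname{diag}\big((m+1)r^{-2},\kappa^{-1}I\big)$. Therefore
$$\operatorname{Var}_{\mu_y}(f)\le\mathbb E\Big[\frac{(w^\top\nabla f)^2}{(m+1)r^2}+\frac{\kappa\|\nabla f\|^2}{r^2}\Big]\le\int\Big(\frac{\|x\|^2}{m+1}+\kappa\tau\Big)\|\nabla f\|^2\,d\mu_y.$$
The bound $\|x\|^2\le\Lambda\tau$ gives the explicit constant.

For a general prior, note that (5) is equivalent to
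$$\inf_{c\in\mathbb R}\int_{H_y}(f-c)^2q_2\le K\int_{H_y}\|\nabla f\|^2q. \tag{10}$$
Let $q^\circ$ and $q_2^\circ$ correspond to the prior $b=0$. For that prior $\kappa=1$ and $B=0$, so (10) holds with $K=n+1$. The ratios $q_2/q_2^\circ$ and $q^\circ/q$ are continuous and homogeneous of degree zero, hence bounded. So (10) holds with
$$K=(n+1)\,\max(q_2/q_2^\circ)\,\max(q^\circ/q).$$
The decay in $\chi^2$ is the usual consequence of a Poincaré inequality for a reversible semigroup [25]. ∎

## Appendix D. Proof of Proposition 3

The algorithm is compared with the diffusion (4), started from the same law and run for time $t=Nh=T\|y\|^2/\Lambda$. Let $Q_t$ be the semigroup of (4).

*Mixing.* Let $f=Q_t\phi$, where $\phi$ is an indicator function. The spectral theorem gives
$$\int\|\nabla f\|^2d\pi_y\le\frac{\operatorname{Var}_{\pi_y}(\phi)}{2t}\le\frac1{8t}.$$
By (10) and the Cauchy–Schwarz inequality,
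$$\inf_c\int|f-c|\,d\pi_y\le\Big(\frac K{8t}\int\tau\,d\pi_y\Big)^{1/2}.$$
The initial density with respect to $\pi_y$ differs from one by at most $M$. Hence the law of (4) at time $t$ is within $M$ times the right side of $\pi_y$ in total variation.

Jensen's inequality gives $\tau(\Theta)\le\mathbb E[\rho^{-2}\mid\Theta]$. With Lemma 2,
$$\mathbb E\Big[\|Y\|^{-2}\int\tau\,d\pi_Y\Big]=\mathbb E\frac{\tau(\Theta)}{\|A\Theta\|^2}\le\mathbb E\|AV\|^{-2}\le\frac1{m-2}.$$
The last step holds because a noncentral $\chi_m^2$ variable stochastically dominates a central one. Averaging over $Y$ gives the first term of the proposition.

*Training error.* Let $\hat s=-\beta R$ be the drift of Algorithm 1 before projection by $P$. For a unit vector $\theta$, set $e=R-R_\star$ and $\zeta=\|e\|/(n\tau)$.

If $\zeta\le1/2$, then $\theta^\top R\ge n\tau/2$ and
$$\Big\|-\frac{nR}{\theta^\top R}-s\Big\|=\frac{\|ne+(\theta^\top e)s\|}{\theta^\top R}\le2(n+\Lambda)\zeta\le4\Lambda\zeta.$$
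In this case $\hat s$ is the projection of $-nR/\theta^\top R$ onto the ball of radius $\Lambda$, which contains $s$. So $\|\hat s-s\|\le4\Lambda\zeta$. If $\zeta>1/2$, the same bound follows from $\|\hat s\|,\|s\|\le\Lambda$.

By (8) and $1/\tau\le\Lambda$ on the sphere,
$$\mathbb E\|\hat s(\Theta)-s(\Theta)\|^2\le\frac{16\Lambda^2}{n^2}\int_{\mathbb S^{n-1}}\frac{\|e\|^2q_2}{\tau}\le\frac{16\Lambda^3}{n^2}\,\mathcal E. \tag{11}$$

*Discretization.* The comparison uses Girsanov's theorem, as in [29]. It applies because both drifts are bounded on $H_y$. For the stationary diffusion (4), the spectral theorem gives
$$\mathbb E\|s(x_u)-s(x_0)\|^2\le2u\int\|\nabla s\|_F^2\,d\pi_y.$$
The path law from the given start is at most $M$ times the stationary path law. So the KL divergence of the diffusion from the interpolated algorithm is at most
$$\frac14\int_0^t\mathbb E\|s(x_u)-\hat s(x_{h\lfloor u/h\rfloor})\|^2du\le Mt\int\Big(h\|\nabla s\|_F^2+\tfrac12\|\hat s-s\|^2\Big)d\pi_y.$$
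The fields $s$ and $\hat s$ are homogeneous of degree $-1$, and $\|x\|\ge\|y\|$ on $H_y$. By Lemma 2, the direction of a draw from $\pi_Y$ has the law of $\Theta$. The mean of the last bound over $Y$ is therefore at most
$$MT\Big(\frac{\gamma}{\Lambda^2}\,\mathbb E\|\nabla s(\Theta)\|_F^2+\frac1{2\Lambda}\,\mathbb E\|\hat s(\Theta)-s(\Theta)\|^2\Big).$$
Lemma 1, (11) and Pinsker's inequality give the second term of the proposition. ∎

## Appendix E. Proofs of Propositions 4 and 5

*Proof of Proposition 4.* By the last statement of Lemma 1, as $\sigma\to0$,
$$\frac{2g_{\rm red}(x)}{n\sigma^2}\longrightarrow G(x)=\frac{\|x\|^4}{(x_0^\top x)^2},$$
uniformly on compact subsets of $\{x_0^\top x>0\}$. Moreover, $P\nabla G(x_0)=2Px_0/\|x_0\|^2\ne0$.

So there are $x_1\in x_0+\ker A$ and $\epsilon_0>0$ such that the closed balls $\mathsf B_0$ (center $x_0$, radius $\epsilon_0$) and $\mathsf B_1$ (center $x_1$, radius $2\epsilon_0$) lie in this half-space and satisfy
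$$\max_{\mathsf B_1}G<\min_{\mathsf B_0}G.$$
For small $\sigma$, the same strict inequality holds for $g_{\rm red}$.

Consider a translate of $\ker A$ that meets $\{\|x-x_0\|\le\epsilon\}$. It meets this set in a ball of radius at most $\epsilon$, and it meets $\mathsf B_1$ in a ball of radius at least $\epsilon_0$. The likelihood is constant on the translate, and the prior density is larger everywhere on the second ball than on the first. The conditional mass of the first ball is thus at most $(\epsilon/\epsilon_0)^{n-m}$. Integrating over translates proves the first claim.

For the second claim, sum item 4 of Theorem 2 over an orthonormal basis of $\ker A$, and use $\mathbb E\|Y-Ax_0\|^2=m\sigma^2$. This gives
$$\mathbb E\int\|x-x_0\|^2d\mu_Y=n\sigma^2+2\,\mathbb E\|P(F_\star(Y)-x_0)\|^2.$$
By item 1, the mean square error of $F_\star$ is at most that of the linear map $y\mapsto x_0(Ax_0)^\top y/\|Ax_0\|^2$, which equals $\sigma^2\|x_0\|^2/\|Ax_0\|^2$. ∎

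*Proof of Proposition 5.* Both $p$ and $\tilde p$ are linear in the law of $b$, so it suffices to treat deterministic $b$. The density $\tilde p$ makes radius and direction independent and keeps their marginals. Hence $\mathrm{KL}(p\|\tilde p)$ is the mutual information of $\rho$ and $\Theta$.

The laws (9) form an exponential family with variance at most one, by the Brascamp–Lieb inequality. Thus $\mathrm{KL}(\nu_c\|\nu_{c'})\le(c-c')^2/2$. Take $c=b^\top\Theta$ and let $c'$ be an independent copy. Convexity of KL and the Gaussian Poincaré inequality give
$$\mathrm{KL}(p\|\tilde p)\le\operatorname{Var}(b^\top\Theta)\le\mathbb E\frac{\|(I_n-\Theta\Theta^\top)b\|^2}{\rho^2}\le\mathbb E\frac{\|Z\|^2}{\rho^2},$$
where the last step uses $b=\rho\Theta-Z$.

For $u>0$,
$$\mathbb Ee^{-u\rho^2}=(1+2u)^{-n/2}e^{-uB^2/(1+2u)}\le\big(1+2u(1+B^2/n)\big)^{-n/2}.$$
Integrating against $u\,du$ gives
$$\mathbb E\rho^{-4}\le\frac{(1+B^2/n)^{-2}}{(n-2)(n-4)}.$$
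Since $\mathbb E\|Z\|^4=n(n+2)$ and $n\ge8$, the Cauchy–Schwarz inequality yields $\mathrm{KL}(p\|\tilde p)\le2/(1+B^2/n)$. Pinsker's inequality completes the proof. ∎
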